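# Exact Drift in Continuous Search Spaces: Sharp Expected Hitting Times of the (1+1)-ES with 1/5 Success Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the sphere function in dimension $d$, the (1+1) Evolution Strategy with one-fifth success rule is known to need $\Theta(dL)$ expected iterations to reduce its distance to the optimum by a factor $e^{-L}$. We replace this order of magnitude by formulas. For every fixed step-size factor $\alpha$ we determine the expected hitting time up to an error $O(L)$ that depends neither on the dimension nor on the initial step size. We then optimize over $\alpha$. The least cost per unit of $L$ is $c_0d+c'\sqrt d+O(1)$ with $c_0\approx5.322$ and $c'\approx3.529$, attained at $\log\alpha\approx0.977/\sqrt d$. Finally, we obtain the exact leading constant on convex quadratic functions of large effective dimension and polynomial condition number, as the root of an equation in the Hessian eigenvalues.

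## 1 Introduction

Drift analysis converts an estimate of the expected one-step change of a potential into an estimate of a hitting time. Akimoto, Auger and Glasmachers [1] applied it to the (1+1)-ES on the sphere function $f(x)=\|x\|^2$. Let $m_t$ be the current solution, and put
$$T=T_\epsilon=\min\{t:\|m_t\|\le\epsilon\},\qquad L=\log(\|m_0\|/\epsilon).$$
Their main theorem gives $\mathbb E[T]\in\Theta(dL)$. The coefficient of $dL$ is $1/4$ in their lower bound and, for large $d$, more than $100$ in their upper bound. In this work we close the gap, and we extend the sharp result to quadratic functions.

**The (1+1)-ES.** We study the same algorithm as [1], the variant due to Kern et al. [12] of Rechenberg's rule [18].

> **Algorithm 1.** Input: $m_0\in\mathbb R^d\setminus\{0\}$ and $\sigma_0>0$. Parameter: $\alpha>1$.
> For $t=0,1,\dots$, draw $N_t\sim\mathcal N(0,I)$.
> If $f(m_t+\sigma_tN_t)\le f(m_t)$ (success), set $m_{t+1}=m_t+\sigma_tN_t$ and $\sigma_{t+1}=\alpha\sigma_t$.
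> Otherwise set $m_{t+1}=m_t$ and $\sigma_{t+1}=\alpha^{-1/4}\sigma_t$.

**Exact drift in $\mathbb R^d$.** Matching bounds require a potential whose drift is almost the same in every state. Three effects must be priced correctly. First, the step size fluctuates around its target and lags behind it. Second, it lives on a geometric grid, which slides slowly relative to $\|m_t\|$. Third, on a quadratic function the progress depends on the direction of $m_t$. Each effect enters one of our potentials.

**Related work.** Jägersküpper [11] proved runtime bounds of the right order for a variant that updates the step size periodically. Auger and Hansen [4] proved almost sure linear convergence of Algorithm 1, with a rate expressed through an unknown stationary success probability. The approach of [1] was extended to wider function classes in [2, 14].

On quadratics with Hessian $H$ and smallest eigenvalue $\lambda_1$, Morinaga et al. [15, 16] placed the logarithmic rate between $\Omega(\lambda_1/\operatorname{Tr}H)$ and $1/d$. In experiments they observed values between $0.1$ and $10$ times $\lambda_1/\operatorname{Tr}H$. Recently, He [10] proved upper bounds on the hitting time for smooth nonconvex and Polyak–Łojasiewicz functions. Several of these works cover more functions than we do. None of them determines the leading constant, even on the sphere.

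The value $1/c_0\approx0.188$ is the classical progress rate of an idealized ES in infinite dimension whose success probability is held at exactly $1/5$ [6, 18]. For other evolution strategies on ellipsoids, Arnold [3] and Beyer and Melkozerov [7] derived rates from deterministic approximations, the latter through an eigenvalue problem. Paquette et al. [17] obtained a related spectral equation, with a phase transition, for stochastic gradient descent. In discrete domains, Doerr, Doerr and Lengler [8] found the exact leading constant of a success rule on LeadingOnes. Correcting a potential by solving a Poisson equation is a standard device in stochastic approximation [5].

**Outline.** Section 2 provides two drift theorems. Section 3 collects one-step estimates. In Section 4 we construct the potentials and derive the main results, Theorems 3, 4 and 5. All proofs are deferred to the appendix.

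**Notation.** We assume $d\ge2$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $x^\pm=\max\{\pm x,0\}$. We abbreviate
$$h=\tfrac14\log\alpha,\qquad \eta=\frac1{dh}.$$
Constants $C$ may change from line to line. The constant in $O_{\rm I}(\cdot)$ may depend on the instance $(f,\alpha,m_0,\sigma_0)$, but not on $\epsilon$ or on time.

## 2 Two-Sided Additive Drift

The first theorem is the standard Dynkin formula, in the form that we need.

**Theorem 1.** *Let $V_t$ be adapted to $\mathcal F_t$, with $V_0$ constant. Let $T$ be an integrable stopping time with $\mathbb E\sum_{t<T}|V_{t+1}-V_t|<\infty$. If $|\mathbb E[V_t-V_{t+1}\mid\mathcal F_t]-B|\le\delta_t$ for $t<T$, then*
$$\big|B\,\mathbb E[T]-V_0+\mathbb E[V_T]\big|\le\mathbb E\sum_{t<T}\delta_t .$$

To use it, we must control the accumulated error and the state at time $T$. The bound on that state must not grow with the distance to the target. The next theorem achieves this with a variant of the truncation idea of [1].

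**Theorem 2.** *Let $R_t$ and $\Psi_t\ge1$ be adapted, with $R_0>0$ and $\Psi_0$ constant. Assume that $D_t=R_t-R_{t+1}\ge0$ and $\Pr(D_t>y\mid\mathcal F_t)\le e^{-y/2}$ for $y\ge0$. Let $a,c,C_0,K>0$ and $0<h\le\min\{K,1/(2a)\}$, and suppose that*
$$\mathbb E\big[e^{ahD_t}\Psi_{t+1}\mid\mathcal F_t\big]\le(1-ch)\Psi_t+C_0h\,\mathbb E[D_t\wedge1\mid\mathcal F_t].$$
*Then $T=\min\{t:R_t\le0\}$ satisfies*
$$\mathbb E\sum_{t<T}\Psi_t\le C\Big(R_0+\frac{\Psi_0}h\Big),\qquad \mathbb E[\Psi_T]\le C\Psi_0,\qquad \mathbb E|R_T|\le\frac{C\Psi_0}h,$$
*where $C$ depends only on $a,c,C_0,K$.*

## 3 Success Probability and Progress

On the sphere, let $S_t$ be the indicator of success, and define
$$X_t=\log\frac{d\sigma_t}{\|m_t\|},\qquad R_t=d\log\frac{\|m_t\|}{\epsilon},\qquad D_t=R_t-R_{t+1}.$$
By isotropy, the conditional law of $(S_t,D_t)$ depends only on $X_t$. Hence $X_t$ is a Markov chain, with
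$$X_{t+1}=X_t+hY_t,\qquad Y_t=5S_t-1+\eta D_t. \tag{1}$$
We write $\mathbb E_x$ for a start at $X_0=x$, and set $p_d(x)=\mathbb E_x[S_0]$ and $g_d(x)=\mathbb E_x[D_0]$. With $s=e^x$, their classical limits are
$$p(x)=\Phi(-s/2),\qquad g=g_{\rm I}-g_{\rm II},\qquad g_{\rm I}(x)=s\,\phi(s/2),\qquad g_{\rm II}(x)=\tfrac12s^2\Phi(-s/2).$$
These functions and all their derivatives in $x$ are bounded.

**Lemma 1.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $x\in\mathbb R$:*

1. *$\Pr_x(D_0>y)\le e^{-y/2}$ for $y\ge0$;*
2. *$|p_d(x)-p(x)|+|g_d(x)-g(x)|\le C/d$;*
3. *$g_d(x)+|p_d(x)-\frac12\mathbf 1_{\{x<0\}}|\le Ce^{-|x|/2}$.*

*Moreover, $\mathbb E_x[D_0\wedge1]$ is bounded away from zero on every bounded interval, uniformly in $d$.*

Let $x_*=\log(2\Phi^{-1}(4/5))$, so that $p(x_*)=1/5$. Put $M=g_{\rm II}/g_{\rm I}$ and $M_*=M(x_*)\approx0.6012$.

**Lemma 2.** *We have $g'=(4M-2)p'$ and $M'=M-\frac14e^{2x}(1-M)>0$. For every $\eta\ge0$, the function $\mu_\eta=5p-1+\eta g$ has exactly one zero $x_\eta$. This zero is simple and depends smoothly on $\eta$.*

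Our results involve the constants
$$c_0=\frac1{g(x_*)}\approx5.3216,\qquad c_1=\frac{c_0^2M'(x_*)}5\approx1.8056,\qquad c_2=\frac{4c_0(4M_*-2)}5\approx1.7240 .$$

## 4 Potential and Drift

Sections 4.1–4.3 concern the sphere. There we assume that $h\le K$ and $\eta\le K$ for some $K\ge1$, and constants may depend on $K$. For a fixed $\alpha$, the choice $K=\max\{h,1/h\}$ works in all dimensions.

### 4.1 Initial Adaptation

A badly chosen $\sigma_0$ causes a delay, which is governed by $A(x)=x^++\frac23x^-$.

**Proposition 1.** *There are $\kappa\in(0,\frac12]$ and $b>0$, depending only on $K$, such that $\Psi(x)=\cosh(\kappa x)$ satisfies*
$$\mathbb E_x\big[e^{\kappa^2hD_0}\Psi(X_1)\big]\le(1-\kappa h/4)\Psi(x)+Ch\mathbf 1_{\{|x|\le b\}}, \tag{2}$$
*and Theorem 2 applies to $\Psi_t=\Psi(X_t)$. If $L\ge1$, then $T_0=T\wedge\min\{t:|X_t|\le b\}$ satisfies*
$$\mathbb E[T_0]=A(X_0)/h+O(1/h),\qquad \mathbb E[R_0-R_{T_0}]=O(1/h).$$

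### 4.2 Potential Function

For an $h$-periodic function $\tau$ and a function $u$, define
$$V(m,\sigma)=d\int_{\log\epsilon}^{\log\|m\|}\tau\big(\log(d\sigma)-r\big)\,\mathrm dr+u\Big(\log\frac{d\sigma}{\|m\|}\Big). \tag{3}$$
The integral charges for the remaining distance. Since $\log\sigma$ moves by multiples of $h$, step-size updates leave it unchanged. The term $u$ accounts for the current step size.

**Proposition 2.** *Let $\tau$ be $h$-periodic, bounded by $C_1$, and $C_1$-Lipschitz. Let $|u|\le C_1\Psi/h$, and assume that*
$$\big|\tau(x)g_d(x)+u(x)-\mathbb E_x[u(X_1)]-1\big|\le\delta\,\Psi(x)\quad\text{for all }x. \tag{4}$$
*Then for $L\ge1$, with a constant depending only on $K$ and $C_1$,*
$$\mathbb E[T]=d\int_0^L\tau(X_0+r)\,\mathrm dr+\frac{A(X_0)}h+O\Big((1+\delta d)L+\frac1h\Big).$$

### 4.3 Two Solutions of the Drift Condition

For fixed $\alpha$ and $d\to\infty$, the chain (1) becomes a walk on $x+h\mathbb Z$. It moves from $y$ to $y+4h$ with probability $p(y)$, and to $y-h$ otherwise. Its stationary law $\pi_x$ satisfies
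$$\pi_x(y)(1-p(y))=\sum_{j=1}^4\pi_x(y-jh)\,p(y-jh).$$
We define $\bar g_\alpha(x)=\sum_y\pi_x(y)g(y)$. This function is $h$-periodic and does not involve $d$.

**Proposition 3.** *For every $\alpha>1$ the laws $\pi_x$ exist. The assumptions of Proposition 2 hold for some $u$ with $\tau=1/\bar g_\alpha$ and $\delta=C/d$. Here $C$ and $C_1$ depend only on $\alpha$.*

The second solution is uniform in $\alpha$ and has a closed form.

**Proposition 4.** *The assumptions of Proposition 2 hold for some $u$ with the constant function $\tau=1/g(x_\eta)+c_1\log\alpha$ and $\delta=C(h^2+1/d)$. Here $C$ and $C_1$ depend only on $K$.*

### 4.4 A Potential for Quadratic Functions

Let $f(x)=\|x\|_H^2=x^{\mathsf T}Hx$, where $H$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_d$. We call $n=\operatorname{Tr}H/\lambda_d$ the effective dimension. Consider a sequence of instances such that, for a fixed $K$,
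$$\log\alpha\to0,\qquad n\log\alpha\to\infty,\qquad \lambda_d/\lambda_1\le n^K. \tag{5}$$
Let $\vartheta\in(0,\lambda_1)$ be the solution of
$$M_*\sum_{i=1}^d\frac{\lambda_i^2}{\lambda_i-\vartheta}=\operatorname{Tr}H. \tag{6}$$
The left side increases to infinity on $(0,\lambda_1)$, and it is at most $\operatorname{Tr}H$ at $\vartheta=(1-M_*)\lambda_1$. So the solution exists, is unique, and lies in $[(1-M_*)\lambda_1,\lambda_1)$.

By invariance, we may assume that $H$ is diagonal and $\operatorname{Tr}H=1$. Fix $\delta\in(0,1)$ and set
$$\vartheta_\delta=\min\{\vartheta,(1-\delta)\lambda_1\},\qquad W=H^2(H-\vartheta_\delta I)^{-1},\qquad \chi=1/M_*-\operatorname{Tr}W\in[0,1].$$
Let $\psi$ solve $\psi''(\zeta)+\zeta\psi'(\zeta)=1$ with $\psi(0)=\psi'(0)=0$. The function $\omega(\zeta)=\zeta\psi'(\zeta)$ is bounded. Writing $m^{(1)}$ for the first coordinate of $m$, our potential is
$$V(m)=\log\|m\|_W+\psi(\zeta),\qquad \zeta=\sqrt\chi\,m^{(1)}/\|m\|_W. \tag{7}$$
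If $\chi=0$, the norm alone equalizes the progress over all directions. Otherwise $\vartheta$ is close to $\lambda_1$, and $\psi$ accounts for diffusion along the flattest axis.

To state the drift, put
$$x=\log\frac{\sigma}{\|Hm\|},\qquad \beta=\frac{\|Hm\|^2}{\|m\|_H^2}\in[\lambda_1,1/n],\qquad \beta_W=\frac{\|Hm\|^2}{\|m\|_W^2}\le\beta .$$
Let $U(x)=\sqrt{1+(x-x_*)^2}$ and $\Lambda=(1-5p)U'\ge0$. We write $\Delta$ for a one-step increment.

**Proposition 5.** *Under (5), for fixed $\delta$ and uniformly in the state $(m,\sigma)$,*
$$\mathbb E[\Delta\log\|m\|_H]=-\beta g(x)+o(\beta), \tag{8}$$
$$\mathbb E[\Delta(\beta U(x))]=-h\beta\Lambda(x)+o(h\beta), \tag{9}$$
$$\mathbb E[\Delta V]=-g_{\rm I}(x)\big[\vartheta_\delta+\omega(\zeta)(\lambda_1-\vartheta_\delta)\big]-(1-\omega(\zeta))\beta_W\Big[g_{\rm I}(x)-\frac{g_{\rm II}(x)}{M_*}\Big]+o(\beta). \tag{10}$$

### 4.5 The Expected First Hitting Time

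We can now state the main results.

**Theorem 3 (Sphere).** *Let $d\ge2$, $\sigma_0>0$ and $L\ge1$, and put $X_0=\log(d\sigma_0/\|m_0\|)$.*

1. *For every $\alpha>1$ there is a constant $C_\alpha$, depending only on $\alpha$, such that*
$$\left|\mathbb E[T_\epsilon]-d\int_0^L\frac{\mathrm dr}{\bar g_\alpha(X_0+r)}-\frac{4A(X_0)}{\log\alpha}\right|\le C_\alpha L .$$
2. *If $h\le K$ and $\eta\le K$, then, with a constant depending only on $K$,*
$$\mathbb E[T_\epsilon]=\Big(\frac1{g(x_\eta)}+c_1\log\alpha\Big)dL+\frac{4A(X_0)}{\log\alpha}+O\Big((1+d\log^2\alpha)L+\frac1{\log\alpha}\Big).$$
*Furthermore, $1/g(x_\eta)=c_0+c_2/(d\log\alpha)+O(\eta^2)$.*

Part 1 is the setting of [1], and its relative error is $O(1/d)$. By periodicity, the integral equals $c(\alpha)L$ whenever $L$ is a multiple of $h$, where
$$c(\alpha)=\frac1h\int_0^h\frac{\mathrm dr}{\bar g_\alpha(r)}.$$
Comparing the two parts gives $c(\alpha)=c_0+c_1\log\alpha+O(\log^2\alpha)$ as $\alpha\to1$.

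Let $\mathcal C$ denote either the lower or the upper limit of $\mathbb E[T_\epsilon]/L$ as $\epsilon\to0$. The next two theorems hold for both choices and for all initial states.

**Theorem 4 (Optimal step-size factor).** *On the sphere, $c(\alpha)>c_0$ for every $\alpha>1$. As $d\to\infty$,*
$$\inf_{\alpha>1}\mathcal C=c_0d+2\sqrt{c_1c_2d}+O(1).$$
*A sequence $\alpha_d$ attains this value up to $o(\sqrt d)$ if and only if $\sqrt d\log\alpha_d\to\sqrt{c_2/c_1}\approx0.977$.*

**Theorem 5 (Quadratic functions).** *Under (5), with $\vartheta$ given by (6),*
$$\mathcal C=(1+o(1))\,\frac{\operatorname{Tr}H}{g_{\rm I}(x_*)\,\vartheta},\qquad\text{where }\ \frac1{g_{\rm I}(x_*)}=(1-M_*)c_0\approx2.122 .$$

Asymptotically, the cost therefore lies between about $2.122\operatorname{Tr}H/\lambda_1$ and $5.322\operatorname{Tr}H/\lambda_1$. Both ends are attained. For $H=\operatorname{diag}(1,\xi,\dots,\xi)$ with fixed $\xi\ge1$, equation (6) gives $\vartheta\to\min\{1,(1-M_*)\xi\}$. Hence $\mathcal C\sim c_0d\max\{1,(1-M_*)\xi\}$. To leading order, the flat axis costs nothing until $\xi$ exceeds $1/(1-M_*)\approx2.508$.

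## 5 Discussion and Conclusion

We have determined the expected hitting time of the (1+1)-ES on the sphere, including the price of the initial step size. The term $c_1\log\alpha$ is the loss due to step-size fluctuations, and $c_2/(d\log\alpha)$ is the loss due to lag. Their balance supports the practical recommendation $\log\alpha\approx0.8/\sqrt{d+1}$ of [9].

The main terms are explicit, but we have not evaluated the constants in the error terms. Theorem 5 concerns the limit $\epsilon\to0$ and requires $\alpha\to1$. The exact constant for a fixed $\alpha$ on general quadratics remains open.

## Appendix

### Proof of Theorem 1

Write $V_0-V_T=\sum_t\mathbf 1_{\{t<T\}}(V_t-V_{t+1})$. By Fubini's theorem we may take expectations term by term, conditioning the $t$-th term on $\mathcal F_t$. ∎

### Proof of Theorem 2

Let $\bar R_t=\max\{R_t,-1\}$. For $t<T$ we have $D_t\wedge1\le\bar R_t-\bar R_{t+1}\le D_t$. Thus the nonnegative process $\Psi_t/h+C_0(\bar R_t+1)$ has drift at most $-c\Psi_t$ before $T$. Summing gives the first bound, and in particular $\mathbb E[T]<\infty$.

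Put $w_t=e^{-ah\bar R_t}\le2$. For $t<T$,
$$1+ah(D_t\wedge1)\le w_{t+1}/w_t\le e^{ahD_t}.$$
Hence $w_t(\Psi_t-C_0/a)$ has drift at most $-chw_t$ before $T$, and it is bounded below. Since $w_0\le1\le w_T$, Fatou's lemma gives
$$\mathbb E[\Psi_T]+ch\,\mathbb E\sum_{t<T}w_t\le\Psi_0+2C_0/a.$$
This proves the second bound. For the third, write $|R_T|=\sum_{t<T}(D_t-R_t)^+$. The conditional mean of the $t$-th term is at most $2e^{-R_t/2}\le2w_t$. ∎

### Proof of Lemma 1

We drop the time index and take $m=(-1,0,\dots,0)$. The variables $r=\|N\|/\sqrt d$ and $\xi=N_1/r$ are independent. The squared norm of the offspring is $1-2G/d$, where
$$G=sN_1-\tfrac12s^2r^2=(sr)\xi-\tfrac12(sr)^2\le\tfrac12\xi^2 .$$
Thus $S=\mathbf 1_{\{G\ge0\}}$ and $D=-\frac d2\log(1-2G^+/d)$. From $v/(1+v)\le1-e^{-v}\le v$ for $v\ge0$ we get
$$G^+\le D\le G^+(1+2D/d). \tag{11}$$

*Claim 1.* The variable $1-\xi^2/d$ has a density proportional to $v^{(d-3)/2}(1-v)^{-1/2}$ on $(0,1)$. Rescaling the integral shows that $\Pr(1-\xi^2/d\le q)\le q^{(d-1)/2}$. Hence $\Pr(D>y)\le e^{-y(d-1)/d}\le e^{-y/2}$.

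*Claim 2.* All functions involved are uniformly bounded, so we may assume $d\ge6$. By (11) and Claim 1, $g_d=\mathbb E[G^+]+O(1/d)$. The density of $\xi$ is
$$k_d(z)=\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\big((1-z^2/d)^+\big)^{(d-3)/2}\le\phi(z)e^{3z^2/(2d)},$$
where we used $\Gamma(a+\frac12)\le\sqrt a\,\Gamma(a)$. Both $k_d$ and $\phi$ have mass one and second moment one. Therefore
$$\int(1+z^2)|k_d-\phi|\,\mathrm dz=2\int(1+z^2)(k_d-\phi)^+\,\mathrm dz\le C/d.$$
Given $r$, both $S$ and $G^+$ are functions of $\xi$ bounded by $1+\xi^2$. So $p_d(x)=\mathbb E[p(x+\log r)]+O(1/d)$, and likewise for $g_d$. The mean and variance of $\log(\chi_d^2/d)$ are $O(1/d)$. A second-order Taylor expansion proves the claim.

*Claim 3.* For $x\ge0$, Markov's inequality gives $p_d\le2\,\mathbb E|\xi|\,\mathbb E[1/r]/s\le C/s$. Also $g_d\le(p_d\,\mathbb E[D^2])^{1/2}$. For $x<0$, inequality (11) gives $g_d\le s\,\mathbb E[|N_1|(1+D)]\le Cs$, and
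$$0\le\tfrac12-p_d\le\Pr(0\le N_1\le\sqrt s)+\Pr(r^2>2/\sqrt s)\le\sqrt s.$$

*Last claim.* For each $d$, the lower bound $\mathbb E[G^+]$ on $g_d$ is positive and continuous in $x$. Together with Claim 2 and $g>0$, this bounds $g_d$ away from zero on bounded intervals, uniformly in $d$. By Cauchy–Schwarz, $g_d^2\le\mathbb E[D\wedge1]\,\mathbb E[D(D\vee1)]$, and the last factor is bounded. ∎

### Proof of Lemma 2

With $z=e^x/2$ we have $p'=-z\phi(z)$ and $g'=2z\phi(z)-4z^2\Phi(-z)$. Moreover,
$$M=\frac{z\Phi(-z)}{\phi(z)}=\int_0^\infty e^{-v-v^2/(2z^2)}\,\mathrm dv .$$
These formulas give both identities and $M'>0$.

We have $\mu_\eta>0$ to the left of $x_*$, and $\mu_\eta\to-1$ at $+\infty$. On $[x_*,\infty)$ we have $M>1/2$, so $\mu_\eta'=(5+\eta(4M-2))p'<0$. Smoothness of $x_\eta$ follows from the implicit function theorem. ∎

### Proof of Proposition 1

We have $|Y|\le4+KD$. Use $e^v\le1+v+v^2e^{|v|}$ and Lemma 1(1). For $\kappa\le1/(8K^2)$ this gives
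$$\mathbb E_x\big[e^{h(\kappa^2D\pm\kappa Y)}\big]\le1\pm h\kappa\,\mathbb E_x[Y]+C_2h\kappa^2,$$
where $C_2$ depends only on $K$. So the left side of (2) is at most
$$\Psi(x)\big(1+h\kappa\tanh(\kappa x)\,\mathbb E_x[Y]+C_2h\kappa^2\big).$$
Fix such a $\kappa$ with $C_2\kappa\le1/4$. By Lemma 1(3), there is $b\ge4K$ such that for $|x|>b$,
$$\tanh(\kappa|x|)\ge\tfrac34,\qquad \operatorname{sgn}(x)(5p_d(x)-1)+\eta g_d(x)\le-\tfrac23. \tag{12}$$
This proves (2). By the last claim of Lemma 1, Theorem 2 applies with $a=\kappa^2$.

For $y\ge b$ let $\rho_y=\min\{t:|X_t|\le y\}$. It is integrable by (2). Put $F(x)=\exp(-\kappa\max\{|x|,y-4K\})$. If $|x|>y$, then $x+h(5S-1)$ has the sign of $x$ and modulus at least $y-4K$. Consequently,
$$F(X_1)\ge F(x)\exp\big(-\kappa h[\operatorname{sgn}(x)(5S-1)+\eta D]\big).$$
By (12), the drift of $F$ at such $x$ is at least $\frac23\kappa he^{-\kappa|x|}$. Since $0\le F\le Ce^{-\kappa y}$, we obtain
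$$\mathbb E\sum_{t<\rho_y}e^{-\kappa|X_t|}\le Ce^{-\kappa y}/h. \tag{13}$$
Lemma 1(3) now yields $\mathbb E[R_0-R_{\rho_y}]\le Ce^{-\kappa y}/h$. Taking $y=b$ proves the claim about $R_{T_0}$.

Since $hR_0=L/\eta\ge1/K$, Markov's inequality also gives $\Pr(T\le\rho_y)\le Ce^{-\kappa y}$. On $\{\rho_y<T\}$ we apply Theorem 2 from time $\rho_y$. Altogether,
$$\Pr(|X_T|>2y)\le Ce^{-\kappa y}+C\Psi(y)/\Psi(2y)\le Ce^{-\kappa y}.$$
Hence $\mathbb E|X_T|\le C$, and so $\mathbb E[A(X_{T_0})]\le C$.

For $|x|>b$, the drift of $A(X_t)/h$ equals
$$A'(x)(5p_d(x)-1)+O(\eta g_d(x))=-1+O(e^{-|x|/2}).$$
Theorem 1 and (13) give the formula for $\mathbb E[T_0]$. ∎

### Proof of Proposition 2

Let $I_t$ be the first term of (3) at time $t$. By periodicity,
$$I_t-I_{t+1}=\int_0^{D_t}\tau(X_t+r/d)\,\mathrm dr=\tau(X_t)D_t+O(D_t^2/d).$$
By (4), the expected decrease of $V$ is $1+O((\delta+1/d)\Psi(X_t))$. Its expected absolute change is $O(\Psi(X_t)/h)$. So Theorem 2 provides the integrability required by Theorem 1.

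On $\{T_0<T\}$ we have $|X_{T_0}|\le b$. Apply both theorems from time $T_0$, using $|V_T|\le C_1(|R_T|+\Psi(X_T)/h)$. This gives
$$\mathbb E[T-T_0\mid\mathcal F_{T_0}]=I_{T_0}+O\big(1/h+(\delta+1/d)(dL+1/h)\big).$$
Here $1/h\le KdL$. Moreover, $|I_0-\mathbf 1_{\{T_0<T\}}I_{T_0}|\le C_1(R_0-R_{T_0})$ and $I_0=d\int_0^L\tau(X_0+r)\,\mathrm dr$. Proposition 1 completes the proof. ∎

### Proof of Proposition 3

Identify $x+h\mathbb Z$ with $\mathbb Z$, and let $P_x$ be the transition operator of the walk. The walk is irreducible. Letting $d\to\infty$ in (2) gives $P_x\Psi\le(1-\kappa h/4)\Psi$ outside a finite set.

We use the following standard consequences of such a drift condition [13, Chapter 14 and Section 17.4]. The chain has a unique stationary law $\pi_x$, and $\pi_x(\Psi)<\infty$. For $F=O(\Psi)$, the equation $v-P_xv=F$ has a solution $v=O(\Psi)$ if and only if $\pi_x(F)=0$. This solution is unique up to an additive constant.

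Let $\mathcal B$ be the Banach space of sequences with norm $\sup_k|v(k)|e^{-\kappa h|k|}$. Put $G_x(k)=g(x+kh)$ and $\langle G_x,v\rangle=\sum_kG_x(k)v(k)$. Define an operator on $\mathcal B$ by
$$\mathcal A_xv=v-P_xv+\langle G_x,v\rangle G_x .$$
Since $p'$ is bounded and $|g(x)|+|g'(x)|\le Ce^{-|x|}$, the map $x\mapsto\mathcal A_x$ is locally Lipschitz in operator norm.

Each $\mathcal A_x$ is bijective. Indeed, $\mathcal A_xv=F$ forces $\langle G_x,v\rangle=\pi_x(F)/\bar g_\alpha(x)$. The resulting Poisson equation is solvable and determines $v$ up to a constant. Exactly one constant gives the required value of $\langle G_x,v\rangle$.

Inversion is locally Lipschitz on invertible operators, so $v_x=\mathcal A_x^{-1}1$ is Lipschitz in $x\in[0,h]$. Uniqueness gives $v_{x+h}(k)=v_x(k+1)$. Set $u(x)=v_x(0)$ and $\tau(x)=\langle G_x,v_x\rangle=1/\bar g_\alpha(x)$. Then $\tau$ is periodic and Lipschitz. The function $u$ is locally Lipschitz, with $|u|+|u'|\le C\Psi$ almost everywhere. Finally,
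$$\tau(x)g(x)+u(x)-p(x)u(x+4h)-(1-p(x))u(x-h)=1 .$$
By Lemma 1(1),
$$\mathbb E_x\big|u(X_1)-u(x+h(5S-1))\big|\le C\Psi(x)\,\mathbb E_x\big[De^{\kappa D/d}\big]/d\le C\Psi(x)/d.$$
Together with Lemma 1(2), this proves (4). ∎

### Proof of Proposition 4

Put $\nu=1+15p$, and define successively
$$\tau_0=\frac1{g(x_\eta)},\qquad w_0=\frac{\tau_0g-1}{\mu_\eta},\qquad \tau_1=\frac{\nu w_0'}{2g}(x_\eta),\qquad w_1=\frac{\tau_1g-\nu w_0'/2}{\mu_\eta}.$$
Both numerators vanish at the simple zero of $\mu_\eta$. So $w_0$ and $w_1$ are smooth in $(x,\eta)\in\mathbb R\times[0,K]$. Outside a compact set we have $|\mu_\eta|\ge1/2$. Hence $w_0$, $w_1$ and their $x$-derivatives of each order are bounded.

Let $u(x)=h^{-1}\int_0^x(w_0+hw_1)$, so that $|u|\le C\Psi/h$. By Lemma 1,
$$\mathbb E_x[Y]=\mu_\eta+O(1/d),\qquad \mathbb E_x[Y^2]=\nu+O(\eta+1/d),\qquad \mathbb E_x|Y|^3\le C.$$
Since $h\eta=1/d$, Taylor's formula gives
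$$\mathbb E_x[u(X_1)]-u(x)=(w_0+hw_1)\mu_\eta+\tfrac h2\nu w_0'+O(h^2+1/d)=(\tau_0+h\tau_1)g-1+O(h^2+1/d).$$
Replacing $\tau_1$ by its value at $\eta=0$ costs $O(h\eta)=O(1/d)$.

It remains to compute that value. At a common zero of $F$ and $G$ with $G'\ne0$, one has $(F/G)'=\frac12(F'/G')'$. For $\eta=0$, Lemma 2 therefore gives $w_0'(x_*)=\frac25c_0M'(x_*)$. Since $\nu(x_*)=4$, we get $\tau_1=4c_1$, that is, $h\tau_1=c_1\log\alpha$. ∎

### Proof of Proposition 5

By (5), $n\to\infty$ and $1/n=o(h)$. We write $O_*(r)$ for a random variable whose $L^k$ norm is at most $C_kr$, for each fixed $k$ and all sufficiently large $n$, uniformly in the state. Constants may depend on $\delta$. A tilde marks the next state. Put
$$s=e^x,\qquad v=Hm/\|Hm\|,\qquad Z=-\langle v,N\rangle,\qquad Q=N^{\mathsf T}HN.$$
The indicator of success is $S=\mathbf 1_{\{Z\ge sQ/2\}}$.

*Step 1: size of the increments.* We have $Q=1+O_*(n^{-1/2})$. Concavity of the logarithm gives
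$$\mathbb E[e^{-tQ}]=\prod_i(1+2t\lambda_i)^{-1/2}\le(1+2t/n)^{-n/2}.$$
So the negative moments of $Q$ are at most those of a $\chi^2$ variable with $n$ degrees of freedom divided by $n$. Hence $sS\le2|Z|/Q=O_*(1)$. Since $s|\log s|\le1+s^2$, also $|x|sS=O_*(1)$.

For $E\in\{H,W,H^2\}$ define
$$y_E=\frac{\|\tilde m\|_E^2}{\|m\|_E^2}-1=\frac{2sS\|Hm\|\langle Em,N\rangle+s^2S\|Hm\|^2N^{\mathsf T}EN}{\|m\|_E^2}.$$
All matrices are diagonal, $H\preceq W\preceq H/\delta$, and $H^2\preceq H/n$. Therefore
$$(1+|x|)\,y_E=O_*(r_E),\qquad r_H=r_W=\beta,\quad r_{H^2}=1/n. \tag{14}$$
On success, Cauchy–Schwarz gives $1+y_E\ge(1+G)^2$ with the centered Gaussian $G=\sigma\langle Em,N\rangle/\|m\|_E^2$. Whatever its variance, $\Pr(|1+G|\le t)\le Ct$ for $t\le1/2$. Thus $(\log(1+y_E))^-=O_*(1)$. From $|\log(1+y)-y|\le4y^2(1+(\log(1+y))^-)$ we conclude that
$$\Delta\log\|m\|_E=\tfrac12y_E+O_*(r_E^2). \tag{15}$$

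*Step 2: expectations.* Let $S^0=\mathbf 1_{\{Z\ge s/2\}}$. For $0<t\le1/2$,
$$\Pr(S\ne S^0)\le\Pr(|Q-1|>t)+\Pr(|2Z/s-1|\le t)\le o(1)+Ct .$$
So this probability tends to zero uniformly in $s$. Since also $sS^0=O_*(1)$, Hölder's inequality shows that $(1+s^2)(S-S^0)\to0$ in $L^2$. Computing with $S^0$ in place of $S$, we obtain $\mathbb E[S]=p+o(1)$ and, for any vector $w$,
$$\mathbb E[sS\langle w,N\rangle]=-g_{\rm I}\langle w,v\rangle+o(\|w\|),\qquad \mathbb E[s^2SN_1^2]=2g_{\rm II}+O(v_1^2)+o(1). \tag{16}$$
For $E\in\{H,W\}$ we have $N^{\mathsf T}EN=\operatorname{Tr}E+O_*(n^{-1/2})$. Thus (15) gives
$$\mathbb E[\Delta\log\|m\|_E]=\frac{-g_{\rm I}\,m^{\mathsf T}EHm+g_{\rm II}\operatorname{Tr}(E)\|Hm\|^2}{\|m\|_E^2}+o(\beta).$$
For $E=H$ this is (8). For $E=W$, the identity $WH=H^2+\vartheta_\delta W$ yields
$$\mathbb E[\Delta\log\|m\|_W]=-g_{\rm I}\vartheta_\delta-\beta_W(g_{\rm I}-g_{\rm II}\operatorname{Tr}W)+o(\beta). \tag{17}$$

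*Step 3: proof of (9).* By (15) with $E=H^2$, we have $\Delta x=h(5S-1)+O_*(1/n)$. Since $U'$ and $U''$ are bounded, $\mathbb E[\Delta U]=-h\Lambda+o(h)$. Moreover, $\Delta\beta=\beta y_{H^2}-\tilde\beta y_H$ and $\tilde\beta\le1/n$. So (14) gives $U(\tilde x)\Delta\beta=O_*(\beta/n)$. Adding the two contributions proves (9).

*Step 4: the flattest axis.* We need the following refinement of (16):
$$\mathbb E[sSN_1]=-v_1(g_{\rm I}+o(1))+o(\sqrt{\lambda_1}). \tag{18}$$
For $|v_1|\ge1/2$ it follows from (16). Otherwise let $w=(1,0,\dots,0)-v_1v$. Then $w\perp v$, $\|w\|^2\ge3/4$, and $N_1=\langle w,N\rangle-v_1Z$. By (16), it suffices to bound $\mathbb E[sS\langle w,N\rangle]$.

Reflect $N$ in the hyperplane $w^\perp$, and mark the resulting variables by a hat. The reflection preserves $Z$ and the law of $N$, so
$$2\,\mathbb E[sS\langle w,N\rangle]=\mathbb E[s(S-\hat S)\langle w,N\rangle].$$
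With $r=\lambda_1+|v_1|/n\ge\|Hw\|$ we have $\hat Q-Q=O_*(r)$. Put $q=n^{1/20}$, and consider the event that all of
$$sS,\qquad s\hat S,\qquad |\langle w,N\rangle|,\qquad |\hat Q-Q|/r,\qquad n|\langle Hv,N\rangle|$$
are at most $q$. Its complement has probability $O(n^{-k})$ for every $k$. Since $\lambda_1\ge n^{-K-1}$, the complement contributes $O(\lambda_1)$ by Cauchy–Schwarz.

On the event, $S\ne\hat S$ forces $s\le q$ and $|Z-sQ/2|\le q^2r$. On each line parallel to $v$, the condition $n|\langle Hv,N\rangle|\le q$ defines an interval. On that interval, the derivative of $Z-sQ/2$ with respect to $Z$ is $1+s\langle Hv,N\rangle\ge1/2$. Conditioning on the line shows that this case has probability $O(q^2r)$. Its contribution is $O(q^4r)=o(\sqrt{\lambda_1})+o(|v_1|)$, because $\lambda_1\le1/n$. This proves (18).

*Step 5: proof of (10).* Integration by parts gives
$$\psi'(\zeta)=e^{-\zeta^2/2}\int_0^\zeta e^{t^2/2}\,\mathrm dt=\zeta^{-1}+\zeta^{-3}+O(|\zeta|^{-5})\qquad(|\zeta|\to\infty).$$
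Since $\psi''=1-\omega$, the functions $\psi'$, $\omega$, $(1+\zeta^2)\psi''$ and $(1+|\zeta|)\omega'$ are bounded.

We have $\tilde\zeta=(\zeta+\xi)\exp(-\Delta\log\|m\|_W)$, where $\xi=\sqrt{\chi\beta_W}\,sSN_1=O_*(\sqrt\beta)$. Taylor expansion therefore gives
$$\Delta V=(1-\omega)\,\Delta\log\|m\|_W+\psi'\xi+\tfrac12\psi''\xi^2+O_*(\beta^{3/2}),$$
with $\omega$, $\psi'$ and $\psi''$ evaluated at $\zeta$. Note that $\sqrt{\chi\beta_W}\,v_1=\lambda_1\zeta$. By (18) and (16),
$$\psi'\,\mathbb E[\xi]=-g_{\rm I}\lambda_1\omega+o(\beta),\qquad \tfrac12\psi''\,\mathbb E[\xi^2]=(1-\omega)\chi\beta_Wg_{\rm II}+O(\lambda_1^2)+o(\beta).$$
Insert (17), and use $\operatorname{Tr}W+\chi=1/M_*$ and $\lambda_1^2=o(\beta)$. ∎

### Proof of Theorem 3

Combine Proposition 2 with Proposition 3 for part 1, and with Proposition 4 for part 2. Differentiating $\mu_\eta(x_\eta)=0$ at $\eta=0$ gives $\partial_\eta x_\eta=-g(x_*)/(5p'(x_*))$. By Lemma 2, the derivative of $1/g(x_\eta)$ at $\eta=0$ is $c_0(4M_*-2)/5=c_2/4$. This proves the last expansion. ∎

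### Proof of Theorem 4

We first derive a lower bound that is valid for all $\alpha>1$. Put $k=(4M_*-2)/5>0$ and
$$F=1/c_0+k(5p-1)-g .$$
Then $F(x_*)=0$ and $F'=4(M_*-M)p'$. So $F$ increases strictly as $x$ moves away from $x_*$ in either direction. Let $\gamma(h)=\min\{F(x_*-h/2),F(x_*+h/2)\}$, which is positive and increasing in $h$.

By (1), consecutive values of $X_t$ differ by at least $h$. Hence $\sum_{t<T}F(X_t)\ge\gamma(h)(T-1)/2$. Summing (1) also gives
$$h\sum_{t<T}(5S_t-1)\le X_T-X_0-L .$$
Proposition 1 with $K=\max\{1,h,\eta\}$ and Theorem 2 show that $\mathbb E[T]<\infty$ and $\mathbb E|X_T|=O_{\rm I}(1)$. By Lemma 1(2), with an absolute constant $C$,
$$dL\le\mathbb E\sum_{t<T}g_d(X_t)\le\Big(\frac1{c_0}+\frac Cd-\frac{\gamma(h)}2\Big)\mathbb E[T]-k\eta\,dL+O_{\rm I}(1).$$
Letting $L\to\infty$ shows that the bracket is positive and that
$$\frac{\mathcal C}d\ge\frac{1+k\eta}{1/c_0+C/d-\gamma(h)/2}. \tag{19}$$
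For fixed $\alpha$, Theorem 3 gives $\mathcal C/d\to c(\alpha)$. Thus $c(\alpha)>c_0$.

Now put $J=c_1\log\alpha+c_2/(d\log\alpha)\ge2\sqrt{c_1c_2/d}$. If $J\le J_0$ for a small absolute constant $J_0$, then part 2 of Theorem 3 gives
$$|\mathcal C/d-c_0-J|\le CJ^2.$$
Choose $J_0$ so small that $J-CJ^2$ has derivative at least $1/2$ on $[0,J_0]$. If $J>J_0$, then $h$ or $\eta$ is bounded away from zero. In that case (19) bounds $\mathcal C/d-c_0$ away from zero for large $d$.

The formula for the infimum follows by minimizing $J$. Optimality up to $o(\sqrt d)$ is equivalent to $\sqrt d\,J\to2\sqrt{c_1c_2}$, that is, to $\sqrt d\log\alpha\to\sqrt{c_2/c_1}$. ∎

### Proof of Theorem 5

Fix a small $\delta$, and write $x_t,\beta_t$ for the values of $x,\beta$ at time $t$. For $j\in\mathbb N$ put
$$T'=T\wedge j,\qquad \Sigma=\mathbb E\sum_{t<T'}\beta_t,\qquad \ell=\mathbb E\log\frac{\|m_0\|}{\|m_{T'}\|}.$$
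All $o(1)$ and $O_{\rm I}$ terms below are uniform in $\epsilon$ and $j$. They may depend on $\delta$.

Since $\beta U\ge0$, summing (9) gives $\mathbb E\sum_{t<T'}\beta_t\Lambda(x_t)\le o(1)\Sigma+O_{\rm I}(1)$. The function $\Lambda$ is bounded away from zero outside each neighborhood of $x_*$. So every bounded continuous $F$ satisfies $|F-F(x_*)|\le q+C_q\Lambda$ for each $q>0$. Letting $q\to0$ slowly along the sequence yields
$$\mathbb E\sum_{t<T'}\beta_t\,|F(x_t)-F(x_*)|\le o(1)\Sigma+O_{\rm I}(1). \tag{20}$$

Both $\log\|m\|_H$ and the potential (7) differ from $\log\|m\|$ by $O_{\rm I}(1)$. Summing (8) and using (20), we find
$$\ell=(1/c_0+o(1))\Sigma+O_{\rm I}(1). \tag{21}$$

The first bracket in (10) equals $\vartheta(1+O(\delta))$, with an absolute constant. Indeed, if $\vartheta_\delta=\vartheta$, then $\chi=0$ and $\omega(\zeta)=0$. Otherwise $(1-\delta)\lambda_1=\vartheta_\delta<\vartheta<\lambda_1$, and $\omega$ is bounded. In particular, this bracket is $O(\beta)$. The second bracket vanishes at $x_*$. Theorem 1 and (20) now give
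$$\ell=(1+O(\delta))\,g_{\rm I}(x_*)\,\vartheta\,\mathbb E[T']+o(1)\Sigma+O_{\rm I}(1).$$
Eliminating $\Sigma$ by (21), we obtain
$$(1+o(1))\,\ell=(1+O(\delta))\,g_{\rm I}(x_*)\,\vartheta\,\mathbb E[T']+O_{\rm I}(1). \tag{22}$$

It remains to compare $\ell$ with $L$. By (14) and (15), the increments of $\log\|m_t\|$ have conditional second moments $O_{\rm I}(1)$. The last increment is bounded by the root of the sum of all squared increments. Hence $\ell\le L+O_{\rm I}(\sqrt{\mathbb E[T']})$. With (22), this shows that $\mathbb E[T]=O_{\rm I}(L)$ for $L\ge1$, and so $\ell\le L+O_{\rm I}(\sqrt L)$.

By elitism, $\log(\|m_0\|/\|m_t\|)$ is bounded below. Fatou's lemma therefore gives $\liminf_{j\to\infty}\ell\ge L$.

In (22), let $j\to\infty$, divide by $L$, and let $\epsilon\to0$. This gives
$$g_{\rm I}(x_*)\,\vartheta\,\mathcal C=1+O(\delta)+o(1).$$
Since $\delta$ was arbitrary and $\operatorname{Tr}H=1$, the theorem follows. ∎
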